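\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\BB}{\mathbf{B}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\Cont}{\mathit{Cont}}
\newcommand{\Prog}{\mathit{Prog}}
\newcommand{\New}{\mathit{New\_Prog}}
\newcommand{\Ren}{\mathit{Ren}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\HS}{Hr\r{u}za and \v{S}t\v{e}p\'anek}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\prf}[1]{\par\medskip\noindent{\em #1}\ }

\title{A Direct Proof of Continuation Elimination\\
for B-stratifiable Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binarization stores the pending goals of a logic program in a continuation.
(\HS, 2004) showed that for finite B-stratifiable definite programs, a partial
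deduction algorithm terminates, removes the continuation variables, and
preserves the answers computed under the leftmost selection rule.
\medskip

A simpler proof of this theorem is given. The clauses produced by the algorithm
are written down in one formula. Termination is read off from it by means of a
weight whose maximum cannot increase, and equality of computed answers by a
single unification. Neither the correctness of binarization nor the correctness
theorem for partial deduction is needed.
\end{abstract}

\section{Introduction}

A logic program is {\em binary} if none of its clauses has more than one body
atom. Every definite program can be made binary by passing the goals still to be
solved as an argument, the {\em continuation} (\v{S}t\v{e}p\'ankov\'a and
\v{S}t\v{e}p\'anek, 1989; Sato and Tamaki, 1989; Tarau and Boyer, 1990).
(Demoen, 1992) found a program that becomes faster when it is binarized and then
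specialized. (\HS, 2000; 2004) introduced the B-stratifiable programs, for which
specialization can always remove the continuation variables.
\medskip

Their main result, Theorem 4.6 of the 2004 paper, concerns a particular
algorithm. They obtain its termination by counting the successors of an atom in
derivations. They obtain its correctness from three equivalences, for
binarization, partial deduction and renaming, the second being an application of
the theorem of (Lloyd and Shepherdson, 1991). Our aim is to prove the same
theorem, for the same algorithm, without these tools. The point is that, apart
from one final fact, each output clause is just a clause of the original program
with the same fresh variables appended to its head and to its body. The output
can therefore be compared with the original program directly.
\medskip

Section 2 recalls binarization. Section 3 recalls the algorithm and computes its
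output. The theorem is proved in Section 4, and Section 5 compares the proof with
earlier work.
\medskip

Our terminology follows (Apt, 1996). Programs are finite sets of definite clauses,
and each predicate symbol has a fixed arity. A {\em query} is a finite sequence of
atoms. Queries are denoted by $Q$ or by bold letters, and $\Box$ is the empty one.
A {\em resultant} is a pair of queries, written $\TT\leftarrow\VV$. Given a variant
$H\leftarrow\BB$ of a program clause that has no variable in common with
$\TT\leftarrow A,\VV$, and a most general unifier (mgu) $\theta$ of $A$ and $H$,
an {\em LD-step} leads
\[
\mbox{from}\quad \TT\leftarrow A,\VV
\quad\mbox{to}\quad \TT\theta\leftarrow(\BB,\VV)\theta .
\]
An {\em LD-derivation} of $Q$ starts from $Q\leftarrow Q$. A substitution $\theta$
on the variables of $Q$ is a {\em computed answer} if some LD-derivation of $Q$
ends in $Q\theta\leftarrow\Box$.

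Two elementary facts about unification will be used.
\begin{itemize}
\item[(U1)] An mgu is unique up to renaming, and an mgu followed by a renaming is
again an mgu (Apt, 1996). So, as usual, we identify clauses and resultants with
their variants and use any convenient mgu in an LD-step. This does not change the
set of computed answers.
\item[(U2)] If the distinct variables $x_1,\ldots,x_r$ do not occur in the terms
$t_1,\ldots,t_r$, then $\sigma=\{x_1/t_1,\ldots,x_r/t_r\}$ is an mgu of the
equations $x_i=t_i$. Indeed, it unifies them, and every unifier $\eta$ satisfies
$\eta=\sigma\eta$, because $x_i\eta=t_i\eta=x_i\sigma\eta$.
\end{itemize}

\section{Binarization of logic programs}

We use the operator of (\v{S}t\v{e}p\'ankov\'a and \v{S}t\v{e}p\'anek, 1989).
Atoms are treated as terms, $[\VV]$ is the list of the atoms of $\VV$, and
$[\VV|t]$ is the same list with tail $t$. In particular, $[\Box|t]$ is $t$.

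\stmt{2.1 Definition} Fix a new unary predicate symbol $q$. The binarization of a
query $Q$ is the atom $B_S(Q)\equiv q([Q])$. The binarization $B_S(P)$ of a
program $P$ consists of the fact $q([\,])\leftarrow$ and, for each clause
$H\leftarrow\BB$ of $P$, the clause
\[
q([H|\Cont])\leftarrow q([\BB|\Cont]).
\]
The new variable $\Cont$ is called a {\em continuation variable}.

\section{Partial deduction of binarized programs}

The following operators and algorithm are those of (\HS, 2004, 4.3 and 4.4).

\stmt{3.1 Definition} The {\em shape} of a query is its sequence of predicate
symbols. A query is {\em general} if all the arguments of its atoms are pairwise
distinct variables.
\smallskip

(i) {\em Generalization.} $G(q([\VV]))\equiv q([\XX])$, where $\XX$ is a general
query with the shape of $\VV$. Values of $G$ are taken up to renaming, so we
identify them with shapes.
\smallskip

(ii) {\em Renaming.} Each shape $w$, including the empty one, gets a new predicate
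symbol $q_w$ of its own. If $\VV$ has shape $w$ and its arguments, read from left
to right, are $t_1,\ldots,t_r$, then $\Ren(q([\VV]))\equiv q_w(t_1,\ldots,t_r)$.
We abbreviate this atom to $\enc{\VV}$.
\medskip

The atom $\enc{\VV}$ determines $\VV$, has the same variables, and satisfies
$\enc{\VV}\theta=\enc{\VV\theta}$.

\stmt{3.2 Algorithm 1}
\smallskip

{\bf Input:} $B_S(P)$ and $\{G(B_S(Q))\}$, for a program $P$ and a query $Q$.
\begin{itemize}
\item[I.] $S:=\emptyset$; \ $W:=\{G(B_S(Q))\}$; \ $\Prog:=\emptyset$.
\item[II.] {\bf While} $W\neq\emptyset$ {\bf do}
\begin{itemize}
\item[a)] choose $a\in W$ and add it to $S$;
\item[b)] let $R$ be the set of {\em resultants of} $a$, that is, of the outcomes
of one LD-step from $a\leftarrow a$ with a clause of $B_S(P)$;
\item[c)] $\Prog:=\Prog\cup R$; \
$W:=\bigl(W\cup\{G(b)\mid b \mbox{ is a body atom in } R\}\bigr)-S$.
\end{itemize}
\item[III.] Apply $\Ren$ to every atom of $\Prog$, and call the result $\New$.
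\end{itemize}

{\bf Output:} $\New$, the set $S$, and the query $\Ren(B_S(Q))=\enc{Q}$.
\medskip

Step b) can be carried out once and for all.

\stmt{3.3 Invariant} Every atom in $W$ is $q([\XX])$ for a general query $\XX$. If
$\XX$ is empty, its only resultant is $q([\,])\leftarrow$. If $\XX\equiv A,\YY$,
its resultants are
\begin{equation}\label{res}
q([H,\YY])\leftarrow q([\BB,\YY]),
\end{equation}
where $H\leftarrow\BB$ ranges over the clauses of $P$, renamed apart from $\XX$,
whose head has the predicate symbol of $A$. In particular, $\Prog$ is binary and
has no continuation variables.

\prf{Proof} The initial atom has the stated form, and $q([\,])$ unifies only with
the head of the fact. Let $A\equiv p(x_1,\ldots,x_r)$. The atom $q([A,\YY])$ can
unify only with a head $q([H|\Cont])$ where $H\equiv p(t_1,\ldots,t_r)$. For each
such head, $\{x_1/t_1,\ldots,x_r/t_r,\Cont/[\YY]\}$ is an mgu by (U2), and it gives
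(\ref{res}). The body of (\ref{res}) is a binarized query, so $G$ turns it into an
atom of the stated form. \hfill$\Box$

\stmt{3.4 Example} For the double append program
\begin{verbatim}
  d(X,Y,Z,W) :- a(X,Y,V), a(V,Z,W).
  a([],Y,Y).
  a([E|X],Y,[E|Z]) :- a(X,Y,Z).
\end{verbatim}
and the query \verb|d(X,Y,Z,W)|, the output is
\begin{verbatim}
  q_d(X,Y,Z,W)                  :- q_aa(X,Y,V, V,Z,W).
  q_aa([],Y,Y, U1,U2,U3)        :- q_a(U1,U2,U3).
  q_aa([E|X],Y,[E|Z], U1,U2,U3) :- q_aa(X,Y,Z, U1,U2,U3).
  q_a([],Y,Y)                   :- q_.
  q_a([E|X],Y,[E|Z])            :- q_a(X,Y,Z).
  q_.
\end{verbatim}
In the second and third clauses, $\YY$ is \verb|a(U1,U2,U3)|.

\section{B-stratifiable programs}

\stmt{4.1 Definition} A program is {\em B-stratifiable} if its predicate symbols can
be assigned {\em strata} in $\{0,\ldots,n\}$, for some $n$, so that in each clause
\smallskip

(i) no body atom has a higher stratum than the head, and
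\smallskip

(ii) every body atom except possibly the last has a lower stratum than the head.
\medskip

This restates Definition 4.1 of (\HS, 2004), which allows at most one call to the
stratum of the head, in the last position. Calls are counted by occurrences, as in
their Example 4.2.

\stmt{4.2 Theorem} (\HS, 2004, Theorem 4.6) For every B-stratifiable program $P$
and every query $Q$:
\smallskip

1. Each run of Algorithm 1 on $B_S(P)$ and $\{G(B_S(Q))\}$ terminates. Its output
$\New$ is binary and has no continuation variables.
\smallskip

2. A substitution is a computed answer for $\Ren(B_S(Q))$ in $\New$ if and only if
it is a computed answer for $Q$ in $P$.

\prf{Proof of termination.} Put the predicate symbols of $Q$ that do not occur in
$P$ into stratum $0$. Let $Q$ have $l$ atoms, let $m\geq1$ bound the length of the
clause bodies of $P$, and put $N=n(m-1)+l$. Give each occurrence of an atom in a
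query the {\em weight}
\[
(m-1)\cdot(\mbox{its stratum})\;+\;(\mbox{the number of atoms to its right}).
\]
Weights depend only on the shape, and all weights in $Q$ are less than $N$.

By (\ref{res}), new shapes arise only by passing from $H,\YY$ to $\BB,\YY$. The
atoms of $\YY$ keep their weights. The last atom of $\BB$, if there is one, weighs
no more than $H$, by (i). Neither does any other atom of $\BB$: the first summand
falls by at least $m-1$, by (ii), and the second rises by at most $m-1$.

Hence in every shape that enters $W$ all weights are less than $N$. Looking at the
leftmost atom, we see that the shape has length at most $N$. There are finitely many
such shapes over the symbols of $P$ and $Q$. Each iteration adds a new one to $S$,
since $W$ and $S$ are disjoint when it begins. So the loop stops. The rest of
part~1 is Invariant 3.3.

\prf{Proof of equality of computed answers.} When the loop stops, $W$ is empty, so
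$S$ contains the shape of $Q$ and the shape of $\BB,\YY$ for every clause
(\ref{res}) in $\Prog$. We show that $P$ and $\New$ make the same steps.

Consider a resultant $\TT\leftarrow A,\VV$ such that the shape of $A,\VV$ is in $S$,
and its {\em translation} $\enc{\TT}\leftarrow\enc{A,\VV}$. By Invariant 3.3, the
clauses of $\New$ for the predicate of $\enc{A,\VV}$ are exactly
\begin{equation}\label{new}
\enc{H,\YY}\leftarrow\enc{\BB,\YY},
\end{equation}
where $H\leftarrow\BB$ is a clause of $P$ for the predicate of $A$, and $\YY$ is a
general query with the shape of $\VV$ that shares no variable with
$H\leftarrow\BB$. Rename (\ref{new}) apart from $\TT,A,\VV$. Let $\sigma$ be the
substitution on the variables of $\YY$ with $\YY\sigma=\VV$. It leaves $\TT$, $A$,
$\VV$, $H$ and $\BB$ unchanged.

A unifier $\eta$ of $\enc{A,\VV}$ and $\enc{H,\YY}$ unifies $A$ with $H$ and $\VV$
with $\YY$. So there is none unless $A$ and $H$ have an mgu $\theta$. If they have,
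then $\sigma\theta$ is a unifier. It is most general, because every unifier $\eta$
is of the form $\theta\delta$, and (U2) gives $\eta=\sigma\eta=\sigma\theta\delta$.
Thus (\ref{new}) applies to the translation exactly when $H\leftarrow\BB$ applies to
$\TT\leftarrow A,\VV$, and its outcome is
\[
\bigl(\enc{\TT}\leftarrow\enc{\BB,\YY}\bigr)\sigma\theta
\quad=\quad\enc{\TT\theta}\leftarrow\enc{(\BB,\VV)\theta}.
\]
This is the translation of the outcome in $P$. The shape of $(\BB,\VV)\theta$ is
that of $\BB,\YY$, so it is again in $S$.

The only unit clause that $\New$ can contain is $\enc{\Box}\leftarrow$. It is present
whenever the empty shape is in $S$, it is the only clause for its predicate, and it
binds no variable. By induction on the number of steps, the resultants reached in
$\New$ from $\enc{Q}\leftarrow\enc{Q}$ without this clause are exactly the
translations of those reached in $P$ from $Q\leftarrow Q$. Therefore $P$ reaches
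$Q\theta\leftarrow\Box$ iff $\New$ reaches $\enc{Q}\theta\leftarrow\enc{\Box}$, and
this holds iff $\New$ reaches $\enc{Q}\theta\leftarrow\Box$. \hfill$\Box$

\section{Remarks and Comparison}

The proof of part 2 uses only that the algorithm has stopped, and it matches all
derivations step by step. So whenever Algorithm 1 terminates, finitely failed and
infinite LD-derivations are preserved too, and a successful one becomes longer by
exactly one step.

\subsection*{The original proof}

For correctness, (\HS, 2004) pass from $P$ to $B_S(P)$ by their Lemma 2.3. They
pass from $B_S(P)$ to $\Prog$ by checking closedness and independence and applying
the Lloyd--Shepherdson theorem. A third equivalence leads from $\Prog$ to $\New$.
Here the mgu $\sigma\theta$ replaces all three. Of their side conditions, only the
remark that $W$ is empty at the end remains.
\medskip

For termination, they define a successor relation on atoms, bound the number of
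successors in LD-resolvents, and transfer the bound to continuations and then to
the algorithm (their 4.7--4.9). The number $n(m-1)+l$ is theirs. The bound on
successors is asserted without a detailed argument, and the last transfer needs
care, because the algorithm forgets all arguments after each step. For instance,
take the program $p(0)\leftarrow p(1),p(1)$, which is not B-stratifiable. Every
LD-resolvent of a query with $l$ atoms has at most $l+1$ atoms, yet from $p(0)$ the
algorithm generates the shapes $p,\,pp,\,ppp,\ldots$ The transfer can be justified
by applying their bound to the program with its arguments erased. The weight makes
both the successor relation and the transfers unnecessary, since it is checked on
the steps of the algorithm itself.

\subsection*{Other approaches}

1) (Afrati et al., 2003) transform piecewise linear Datalog programs into linear
ones. (Kafle et al., 2016) linearize Horn clauses of bounded dimension by
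specializing an interpreter with a bounded list of goals. They take the bound from
the literature and rely on the correctness of partial evaluation. (Gallagher et al.,
2020, Section 4.2) specialize a leftmost interpreter under the assumption that the
list of goals is bounded, and they connect this assumption with tail recursion.
Unfolding to depth one and flattening by renaming are older techniques; see
(Gallagher and Bruynooghe, 1990).
\medskip

2) It is well known that stratified tail recursion needs only a bounded stack, and
we claim no novelty for this fact. (Esparza et al., 2011, Lemma 2.2) prove a bound
of the same form for context-free grammars, by induction on parse trees, assembling
a derivation from those of the subtrees. In hierarchical planning, a counterpart of
B-stratifiability makes the progression search space finite (Alford et al., 2012;
2015). Our weight adapts the usual certificate for stack bounds: the depth at a call
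plus the allowance of the callee must not exceed the allowance of the caller (see,
e.g., Dall'Olio, 2026, Proposition 49). What is offered here is the reduction of
both parts of the theorem to formula (\ref{res}), after which each part is a check
of a single step.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Afrati, F., Gergatsoulis, M. and Toni, F. (2003) Linearisability on Datalog
programs. {\em Theoretical Computer Science} 308, 199--226.

Alford, R., Bercher, P. and Aha, D. W. (2015) Tight bounds for HTN planning.
In {\em Proc. ICAPS 2015}.

Alford, R., Shivashankar, V., Kuter, U. and Nau, D. (2012) HTN problem spaces:
structure, algorithms, termination. In {\em Proc. SoCS 2012}.

Apt, K. R. (1996) {\em From Logic Programming to Prolog}. Prentice Hall.

Dall'Olio, L. (2026) CrossCheck I: Cost bounds of imperative programs as constrained
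optimization, with a sound cost logic and a verified certificate checker.
arXiv:2611.31430.

Demoen, B. (1992) On the transformation of a Prolog program to a more efficient
binary program. In {\em Proc. LOPSTR 92}, Springer, 242--252.

Esparza, J., Ganty, P., Kiefer, S. and Luttenberger, M. (2011) Parikh's theorem: a
simple and direct automaton construction. {\em Information Processing Letters} 111,
614--619. arXiv:1006.3825.

Gallagher, J. P. and Bruynooghe, M. (1990) Some low-level source transformations for
logic programs. In {\em Proc. Meta90}, Leuven.

Gallagher, J. P., Hermenegildo, M., Kafle, B., Klemen, M., L\'opez Garc\'{\i}a, P.
and Morales, J. (2020) From big-step to small-step semantics and back with
interpreter specialisation. arXiv:2008.02931.

Hr\r{u}za, J. and \v{S}t\v{e}p\'anek, P. (2000) Binary speed up for logic programs.
In {\em Computational Logic -- CL 2000}, LNCS 1861, Springer, 116--130.

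Hr\r{u}za, J. and \v{S}t\v{e}p\'anek, P. (2004) Speedup of logic programs by
binarization and partial deduction. {\em Theory and Practice of Logic Programming}
4(3). arXiv:cs/0312026.

Kafle, B., Gallagher, J. P. and Ganty, P. (2016) Solving non-linear Horn clauses
using a linear Horn clause solver. arXiv:1607.04459.

Lloyd, J. W. and Shepherdson, J. C. (1991) Partial evaluation in logic programming.
{\em Journal of Logic Programming} 11, 217--242.

Sato, T. and Tamaki, H. (1989) Existential continuation. {\em New Generation
Computing} 6, 421--438.

\v{S}t\v{e}p\'ankov\'a, O. and \v{S}t\v{e}p\'anek, P. (1989) Stratification of
definite clause programs and of general logic programs. In {\em Proc. CSL '89},
LNCS 440, Springer, 396--408.

Tarau, P. and Boyer, M. (1990) Elementary logic programs. In {\em Proc. PLILP '90},
LNCS 456, Springer, 159--173.

\endgroup
\end{document}
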